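# Sharp Rate Exponents on the LASSO for Forward-Backward Algorithms Whose Inertia Increases to One

Claude

*Autonomous unpublished manuscript*

**Abstract** Janngam and Suantai proved convergence of a three-step forward-backward algorithm for summable inertial parameters, yet their best deblurring results come from $\theta_n=n/(n+1)$. We determine what can be guaranteed on finite-dimensional LASSO problems when $\theta_n$ is nondecreasing and tends to $1$. We assume that the step sizes are at most $1/L$ and bounded away from zero, and that the step sizes and averaging weights have bounded variation. FISTA is a special case. For $\theta_n=n/(n+1)$, the objective error is $O((n\log n)^{-2})$ on every problem. On a problem with two unknowns, this order is attained along a subsequence and the iterates diverge. For FISTA, the error is $o(n^{-6})$ on every problem, and for each $\varepsilon>0$ there is a problem with four unknowns on which it exceeds $n^{-6-\varepsilon}$ infinitely often. In particular, FISTA need not converge linearly on the LASSO. The constants depend on the problem, and the examples necessarily have more than one solution.

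**MSC:** 47J25; 65K05; 90C25

**Keywords:** forward-backward algorithm; FISTA; LASSO; inertial parameter; lower bound; image restoration problem

## 1. Introduction

In image restoration, an unknown image $x\in\mathbb R^d$ has to be recovered from a noisy observation $b$ of $Ax$, where $A$ is a blurring matrix. A standard model is the LASSO [2]:

$$\min_x F(x):=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad g(x)=\lambda\|x\|_1, \tag{1.1}$$

where $\lambda>0$ and $\|A\|^2\le L$. Its solutions are the fixed points of the forward-backward operator $T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$. Janngam and Suantai [1] proposed to compute them as follows.

**Algorithm 1.** Choose $x_0,x_1$. For $n\ge1$, compute

$$\begin{cases}\omega_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)\omega_n+\gamma_nT_n\omega_n,\\ y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\ x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n.\end{cases}$$

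We also allow $\alpha_n=\gamma_n=0$, which gives the one-step method $x_{n+1}=T_n\omega_n$. *FISTA* [3] is the one-step method with $c_n=1/L$ and

$$\theta_1=0,\qquad \theta_{n+1}=\frac{t_n-1}{t_{n+1}},\qquad t_1=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2. \tag{1.2}$$

The convergence theorem of [1] requires $\sum\theta_n<\infty$. The experiments there favor parameters that increase to $1$ until the computation is stopped. Among six choices, which include $\theta_n=1$, the best is $\theta_n=n/(n+1)$ [1, Table 4]. This raises two questions. How close to $1$ may the inertia be if the iterates are to converge on every problem (1.1)? How fast does the error then decrease?

The known answers concern the one-step method. On general convex problems, FISTA has error $O(n^{-2})$ [3]. Convergence of the iterates was proved for modified parameters in [4], and recently for the critical parameters in [5, 6]. For $\theta_n=n/(n+a)$ with $0<a<3$, the error is $O(n^{-2a/3})$ [7, 8].

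On the LASSO, convergence is linear if $\sup\theta_n<1$ [9]. For inertia tending to $1$, linear convergence has been proved under extra hypotheses, such as uniqueness of the solution, strict complementarity or strong convexity [10–13]. Under quadratic growth alone, which the LASSO has on bounded sets, the bound $O(n^{-2a/3})$ is known for large $a$ [14]. To our knowledge, it was not known whether FISTA converges linearly on every LASSO problem.

Prompted by the experiments of [1], we answer both questions for Algorithm 1 under the following conditions.

**(C1)** $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $c_n\in[c,1/L]$ for some $c>0$. These four sequences have bounded variation.

**(C2)** $\{\theta_n\}\subset[0,1]$ is nondecreasing and tends to $1$.

Condition (C1) covers constant or monotone weights, and the steps $c_n=n/(L(n+1))$ used in [1]. Let $\pi_n$ be the product of the nonzero numbers among $\theta_1,\dots,\theta_{n-1}$. We show that the iterates converge on every LASSO problem if and only if $\sum\pi_n<\infty$. The choice $n/(n+1)$ gives $\pi_n=1/n$ and just fails this test.

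We also find the best exponent of decay of the error that is valid for every fixed problem. It is $2\max\{a,1\}$ for $\theta_n=n/(n+a)$ with $a\ge0$, and it is $6$ for FISTA. No choice satisfying (C1) and (C2) gives linear convergence on all LASSO problems.

Near the solution polytope, the iterates move like a billiard ball that loses speed at each wall. The available "time" is $\sum\pi_n$. If this is infinite, the ball can bounce forever between the ends of a segment. If it is finite, we send the ball into a thin wedge, where infinitely many bounces fit into finite time. We then tune the data so that they accumulate exactly when the time runs out.

Several ingredients have precedents. The condition $\sum\pi_n<\infty$ is a standing assumption of Attouch and Cabot [15]. Oscillation across a flat minimum was studied in continuous time by Cabot, Engler and Gadat [16]; see [17] for recent nonconvergent trajectories. The wedge phenomenon is known in mechanics as inelastic collapse [18, 19]. Our energy estimate adapts the standard argument of [3, 9].

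## 2. Preliminaries

Coordinates are written as superscripts, $\mathbf e_i$ is the $i$th unit vector, and $t_-=\max\{-t,0\}$. We write

$$X^*=\operatorname{Argmin}F,\qquad \Delta(x)=F(x)-\min F,\qquad \Delta_n=\Delta(x_n),\qquad v_n=x_n-x_{n-1}.$$

**Definition 2.1.** Under (C2), let $n_0$ be the first index with $\theta_{n_0}>0$. Thus $\pi_n=1$ for $n\le n_0$, and $\pi_{n+1}=\theta_n\pi_n$ for $n\ge n_0$. Put

$$\tau_n=\sum_{j=1}^n\pi_j,\qquad r_n=\sum_{j>n}\pi_j .$$

If $\sum\pi_n<\infty$, then $r_n\to0$, and $r_n/\pi_n\to\infty$ because $\theta_n\to1$.

**Lemma 2.2** ([20]). *For problem (1.1) and each bounded set, there is $\mu>0$ such that $\Delta(x)\ge2\mu\operatorname{dist}(x,X^*)^2$ on that set.*

By convexity, it follows that on the same set

$$\|\xi\|^2\ge2\mu\Delta(x)\qquad\text{for all }\xi\in\partial F(x). \tag{2.1}$$

Expanding $f$ at $x^*\in X^*$ gives $\|A(x-x^*)\|^2\le2\Delta(x)$. In particular, $A$ and $\nabla f$ are constant on $X^*$.

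In the next two lemmas, $g$ may be any proper lower semicontinuous convex function for which $F$ has a minimizer. We assume (C1). The operators $T_n$ are nonexpansive. Put $M=I-c_nA^{\mathsf T}A$, so that $0\preceq M\preceq I$, and let $\langle x,x'\rangle_M=\langle Mx,x'\rangle$. As in [22], we view $T_n$ as a proximal step for the seminorm $\|\cdot\|_M$.

**Lemma 2.3.** *Let $G=u-T_nu$. Then the following hold:*

*(i) $MG\in c_n\partial F(T_nu)$;*

*(ii) $\|T_nu-x\|^2\le\|u-x\|^2-2c_n(F(T_nu)-F(x))-\|G\|_M^2$ for all $x$;*

*(iii) $F(T_n(u-tG))\le F(T_nu)$ for $t\in[0,1]$.*

*Proof.* For (i), add $c_n\nabla f(T_nu)$ to the inclusion $G-c_n\nabla f(u)\in c_n\partial g(T_nu)$. Since $f$ is quadratic, (i) gives

$$\begin{aligned}2c_n(F(x)-F(T_nu))&\ge2\langle G,x-T_nu\rangle_M+c_n\|A(x-T_nu)\|^2\\&=\|G\|_M^2+\|x-T_nu\|^2-\|x-u\|_M^2 .\end{aligned}$$

This implies (ii).

For (iii), let $t>0$, $\tilde u=u-tG$ and $h=T_nu-T_n\tilde u$. Then $\tilde G:=\tilde u-T_n\tilde u=(1-t)G+h$. Monotonicity of $\partial F$ gives $\langle G,h\rangle_M\ge\langle\tilde G,h\rangle_M$. Hence $\langle\tilde G,h\rangle_M\ge(1-t)\langle\tilde G,h\rangle_M$, so $\langle\tilde G,h\rangle_M\ge0$. By (i), $c_n(F(T_nu)-F(T_n\tilde u))\ge\langle\tilde G,h\rangle_M\ge0$. ∎

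Let $G_1,G_2,G_3$ be the values of $u-T_nu$ at $u=\omega_n,z_n,y_n$. Put

$$(a_1,a_2,a_3)=(\gamma_n,\ 1-\alpha_n+\alpha_n\beta_n,\ \alpha_n),\qquad \sigma_n=2c_n\sum_ja_j,\qquad D_n=\sum_ja_j\|G_j\|_M^2 .$$

Since $1\le\sum a_j\le3$, we have

$$\omega_n-x_{n+1}=\sum_ja_jG_j,\qquad \|\omega_n-x_{n+1}\|_M^2\le3D_n. \tag{2.2}$$

**Lemma 2.4.** *If $\Delta_n<\infty$, then*

$$\sigma_n\Delta_{n+1}+\|v_{n+1}\|^2+D_n\le\sigma_n\Delta_n+\theta_n^2\|v_n\|^2. \tag{2.3}$$

*If (2.1) holds at $T_n\omega_n$, $T_nz_n$ and $T_ny_n$, then $D_n\ge2\delta\Delta_{n+1}$, where $\delta=c^2\mu$. If also (C2) holds and $n$ exceeds a bound depending only on $\mu$ and the parameter sequences, then*

$$E_{n+1}+\frac{D_n}{2\pi_{n+1}^2}\le E_n,\qquad\text{where } E_n=\frac{\sigma_n\theta_n^{-2}\Delta_n+\|v_n\|^2}{\pi_n^2}. \tag{2.4}$$

*Proof.* Let $F_1,F_2,F_3$ be the values of $F$ at $T_n\omega_n,T_nz_n,T_ny_n$. Lemma 2.3(ii) and convexity of $\|\cdot-x_n\|^2$ give

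$$\|v_{n+1}\|^2\le\theta_n^2\|v_n\|^2-2c_n\sum_ja_j(F_j-F(x_n))-D_n .$$

By Lemma 2.3(iii),

$$F_1\ge F_2\ge(1-\alpha_n)F_2+\alpha_nF_3\ge F(x_{n+1}).$$

Thus $\sum a_jF_j\ge(\sum a_j)F(x_{n+1})$, and (2.3) follows.

Next, $\|G_j\|_M^2\ge\|MG_j\|^2\ge2\delta(F_j-\min F)$, so $D_n\ge2\delta\Delta_{n+1}$. Finally, $\{\sigma_n\}$ converges, so $\sigma_{n+1}\theta_{n+1}^{-2}\le\sigma_n+\delta$ for large $n$. Dividing (2.3) by $\pi_{n+1}^2$ gives (2.4). ∎

The last lemma uses an induction familiar from the theory of products of projections; compare [21].

**Lemma 2.5.** *Given vectors $b_1,\dots,b_d$, there is $C$ with the following property. Suppose that vectors $V_0,\dots,V_N$ and sets $I_1,\dots,I_N\subset\{1,\dots,d\}$ satisfy*

$$V_j-V_{j-1}\in\operatorname{span}\{b_i:i\in I_j\},\qquad\|V_j-V_{j-1}\|\le\eta,\qquad|\langle V_j,b_i\rangle|\le\eta\quad(i\in I_j).$$

*Then $\|V_N-V_0\|\le C\eta$.*

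*Proof.* We use induction on the size of $I=\bigcup I_j$. The case $I=\emptyset$ is trivial. Let $C'$ work for smaller sets, and let $j$ be the first index with $I_1\cup\dots\cup I_j=I$. Then $\|V_l-V_0\|\le(C'+1)\eta$ for $l\le j$. Hence $|\langle V_0,b_i\rangle|\le C''\eta$ for all $i\in I$.

Using the last $j$ with $I_j\cup\dots\cup I_N=I$, we get the same bound for $V_N$. The difference $V_N-V_0$ lies in $\operatorname{span}\{b_i:i\in I\}$, on which $\max_{i\in I}|\langle\cdot,b_i\rangle|$ is a norm. As there are finitely many sets $I$, the claim follows. ∎

## 3. Main Results

We first give the guarantees, and then the examples that limit them.

**Theorem 3.1.** *Assume (C1) and (C2). For every problem (1.1) and all $x_0,x_1$, the following hold:*

*(i) if $\sum\pi_n<\infty$, then $\{x_n\}$ converges to a solution and $\Delta_n=o(\pi_n^2)$;*

*(ii) if $\sum\pi_n=\infty$, then $\Delta_n=O(\pi_n^2/\tau_n^2)$.*

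*Proof.* By (2.3), the quantity $\sigma_n\Delta_n+\|v_n\|^2$ grows in step $n$ by a factor of at most $1+|\sigma_{n+1}-\sigma_n|/(2c)$. It is therefore bounded. Since $F$ is coercive, all points produced by the algorithm lie in a bounded set. Thus (2.1) applies, and (2.4) holds for large $n$. It gives

$$\|v_n\|=O(\pi_n),\qquad \sum_n\Delta_n/\pi_n^2<\infty .$$

This proves (i).

For (ii), all indices are large, and $C$ denotes constants independent of them. Let $\bar x_n$ be the projection of $\omega_n$ onto $X^*$, and let $d_n=\|\omega_n-\bar x_n\|$. By nonexpansiveness, all points of iteration $n$, including $x_{n+1}$, lie within $d_n$ of $\bar x_n$. By (2.2),

$$\|\omega_n-x_{n+1}\|^2\le3D_n+c_n\|A(\omega_n-x_{n+1})\|^2\le3D_n+C(\Delta_{n-1}+\Delta_n+\Delta_{n+1}).$$

Also $d_n\le\|\omega_n-x_{n+1}\|+\operatorname{dist}(x_{n+1},X^*)$. Lemmas 2.2 and 2.4 now give

$$d_n^2/\pi_n^2\le C(E_{n-2}-E_{n+1}). \tag{3.1}$$

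Let $Q$ be the orthogonal projection onto $\ker A$. Put $V_n=Qv_n/\pi_n$ and $I_n=\{i:|\bar x_n^i|\le d_n\}$. We check the hypotheses of Lemma 2.5.

Let $\xi^*$ be the value of $-\nabla f$ on $X^*$. It is a subgradient of $g$ at every solution. For $u\in\{\omega_n,z_n,y_n\}$, we have $Q(u-T_nu)=c_nQ(\xi-\xi^*)$ with $\xi\in\partial g(T_nu)$. If $i\notin I_n$, then $(T_nu)^i$ and $\bar x_n^i$ have the same strict sign, so $\xi^i=\xi^{*i}$. Consequently

$$V_{n+1}-V_n=\frac{Q(x_{n+1}-\omega_n)}{\pi_{n+1}}\in\operatorname{span}\{Q\mathbf e_i:i\in I_n\},\qquad\|V_{n+1}-V_n\|\le\frac{2d_n}{\pi_{n+1}}.$$

Now let $i\in I_n$. Since $\xi^{*i}x^i=\lambda|x^i|$ on $X^*$, the $i$th coordinate does not change sign on $X^*$. By symmetry, suppose it is nonnegative there. Then

$$x_{n+1}^i\le2d_n,\qquad x_n^i\ge-d_{n-1},\qquad \omega_{n+1}^i\ge-d_{n+1}.$$

These inequalities give

$$-\frac{2d_n+d_{n+1}}{\theta_{n+1}}\le v_{n+1}^i\le2d_n+d_{n-1}.$$

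Moreover $\|(I-Q)v_{n+1}\|\le d_n+d_{n-1}$, because $\bar x_n-\bar x_{n-1}\in\ker A$. Hence

$$|\langle V_{n+1},Q\mathbf e_i\rangle|\le C(d_{n-1}+d_n+d_{n+1})/\pi_{n+1}.$$

Lemma 2.5 and (3.1) now bound $\|V_n-V_m\|$. The bounds on $\Delta_m$ and $(I-Q)v_m$ control $E_m-\|V_m\|^2\ge0$. Together they give, for $m\le n$,

$$\|V_n-V_m\|^2+\big(E_m-\|V_m\|^2\big)\le C(E_{m-4}-E_{n+1}). \tag{3.2}$$

We may assume that $E_n$ never vanishes. Fix a small $\eta>0$ and a large $k_0$. Let $k_{l+1}$ be the first index $k>k_l$ with $E_k<(1-\eta)E_{k_l}$. If $m=k_l+4\le n\le k_{l+1}-2$, then (3.2) gives

$$\|V_m\|\ge\tfrac12\sqrt{E_{k_l}},\qquad\|V_n-V_m\|\le\tfrac14\sqrt{E_{k_l}}.$$

Therefore

$$\tfrac14\sqrt{E_{k_l}}\,(\tau_n-\tau_m)\le\Big\|\sum_{j=m+1}^n\pi_jV_j\Big\|\le\|x_n-x_m\|\le C .$$

Thus $k_{l+1}$ is finite. Since $\pi_j\le1$ and $\{E_n\}$ is bounded, we get $\tau_{k_{l+1}}-\tau_{k_l}\le CE_{k_l}^{-1/2}$. Summing a geometric series gives $\tau_{k_{l+1}}\le CE_{k_l}^{-1/2}$. Hence $E_n\le C/\tau_n^2$ for $k_l\le n<k_{l+1}$, which proves (ii). ∎

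**Theorem 3.2.** *Assume (C1), (C2) and $\sum\pi_n=\infty$. For every $\lambda>0$, there are a problem (1.1) in $\mathbb R^2$ with $\|A\|^2=L$ and a point $x_0=x_1$ such that $\{x_n\}$ does not converge and*

$$\limsup_{n\to\infty}\ \Delta_n\tau_n^2/\pi_n^2>0 .$$

**Theorem 3.3.** *Assume (C1), (C2) and $\sum\pi_n<\infty$. For all $\lambda,\varepsilon>0$, there are a problem (1.1) in $\mathbb R^4$ with $\|A\|^2=L$ and a point $x_0=x_1$ such that*

$$\Delta_n\ge\pi_n^2r_n^{\varepsilon}\qquad\text{for infinitely many }n.$$

Both examples come from one construction. The rescaling $F\mapsto(\lambda^2/L)F(L\,\cdot/\lambda)$ lets us take $L=\lambda=1$.

Let $d\le4$ and $\mathbf 1=(1,\dots,1)$. Let $Q$ be an orthogonal projection with $Q\mathbf 1=0$. Given $x_0=x_1$, take

$$A=P:=I-Q,\qquad b=Px_1+\mathbf 1 .$$

Split each point as $x=s(x)+p(x)$, where $p(x)=P(x-x_1)$. The *shadow* $s(x)$ lies in $S=x_1+\operatorname{ran}Q$. If $S$ meets the nonnegative orthant, as it will below, then

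$$\Delta(x)=\tfrac12\|p(x)\|^2+2\sum_i(x^i)_- . \tag{3.3}$$

The soft-thresholding formula gives

$$T_nu=u'+\sum_i\min\{(u'^i)_-,\,2c_n\}\,\mathbf e_i,\qquad\text{where } u'=s(u)+(1-c_n)p(u). \tag{3.4}$$

We call $\omega_n',z_n',y_n'$ the *forward points* of iteration $n$. We say that *wall $i$ acts* if one of them has a negative $i$th coordinate. To *switch off* wall $i$ is to delete the $i$th summand in (3.4). An orbit computed with some walls switched off is the true orbit as long as its forward points have nonnegative coordinates for those walls.

Write

$$s_n=s(x_n),\qquad p_n=p(x_n),\qquad V_n=\frac{s_n-s_{n-1}}{\pi_n},\qquad\nu_n=\frac{\|p_n\|+\|p_{n-1}\|}{\pi_n}.$$

Substituting (3.4) into Algorithm 1 gives

$$s_{n+1}=s(\omega_n)+QJ_n,\qquad p_{n+1}=q_np(\omega_n)+PJ_n', \tag{3.5}$$

where $q_n=(1-c_n)(1-\gamma_nc_n)(1-\alpha_n\beta_nc_n)$. Here $J_n$ is the sum of the three corrections $T_nu-u'$ with weights $a_1,a_2,a_3$, and $0\le J_n'\le J_n\le6$ coordinatewise. For $n\ge n_0$, we have $V_{n+1}=V_n+QJ_n/\pi_{n+1}$.

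**Lemma 3.4** (Free flight). *There are $B,C_0\ge1$ and $\rho\in(0,1)$, depending only on the parameter sequences, such that the following hold, whichever walls are switched off.*

*(i) We have $\|p_n\|\le B$, and the forward points of iteration $n$ lie within $B$ of $s_{n+1}$.*

*(ii) Let $n_0\le m<n$, and suppose that no correction is applied in iterations $m,\dots,n-1$. Then $V_n=V_m$ and $\nu_n\le C_0\rho^{n-m}\nu_m$. The forward points of iteration $n-1$ lie within $C_0\rho^{n-m}\pi_n\nu_m$ of $s_n$.*

*Proof.* We have $q_n\to q\in[0,1)$. The companion matrices of the recursion

$$p_{n+1}=q_n\big((1+\theta_n)p_n-\theta_np_{n-1}\big)$$

converge to a matrix with characteristic polynomial $t^2-2qt+q$. Its spectral radius is $\sqrt q<1$. In a suitable norm, these matrices are eventually uniform contractions, so their products decay geometrically, uniformly in the starting index.

Since $p_0=p_1=0$ and the corrections are bounded, (i) follows. Without corrections, the forward points of iteration $n-1$ have the form $s_n+tp(\omega_{n-1})$ with $t\in[0,1]$. Since $\theta_n\to1$, the ratio $\pi_m/\pi_n$ grows more slowly than any exponential in $n-m$, uniformly in $m$. This gives (ii). ∎

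The next lemma fixes a small constant $\kappa$. We say that the orbit *arrives at wall $i$ at time $m$ with speed $W>0$* if

$$V_m^i=-W,\qquad\pi_mW\le s_m^i\le3\pi_mW,\qquad\nu_m\le\kappa W. \tag{3.6}$$

**Lemma 3.5** (One bounce). *There are $\kappa\in(0,\frac12)$, $0<e_0\le e_1<1$, $C_1,C_2\ge1$ and integers $N,n_1$, depending only on the parameter sequences, with the following property. Suppose that $Q_{ii}\in[\frac12,\frac34]$, that (3.6) holds with $m\ge n_1$, and that*

$$C_2\pi_m\|V_m\|\le\min\{1,s_m^j\}\qquad\text{for all }j\ne i. \tag{3.7}$$

*Then only wall $i$ acts in iterations $m,\dots,m+N-1$, and the following hold:*

*(i) $V_{m+N}^i=eW$ for some $e\in[e_0,e_1]$;*

*(ii) $\nu_{m+N}\le C_1W$ and $s_{m+N}^i\ge C_0C_1\pi_mW$;*

*(iii) $\Delta_n\ge\frac12\kappa^2\pi_n^2W^2$ for some $n\in(m,m+N]$.*

*Proof.* We first study the *half-space orbit* started from $x_{m-1},x_m$. In it, the other walls are switched off and the cap $2c_n$ in (3.4) is removed. This is Algorithm 1 for the function $F_i$ that equals $\frac12\|p(x)\|^2$ on $\{x^i\ge0\}$ and $+\infty$ elsewhere.

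Put $h(x)=s(x)^i$, $h_n=h(x_n)$, $H_n=V_n^i$ and $\ell=\pi_mW$. By (3.5), $\{H_n\}$ is nondecreasing. For $n\ge m$ we have $x_n^i\ge0$, and hence

$$\|p_n\|\ge(h_n)_- . \tag{3.8}$$

*Step 1: energy.* A subgradient of $F_i$ has the form $p-t\mathbf e_i$, where $p=p(x)$. Its squared norm is at least $\|p\|^2-(p^i)^2\ge Q_{ii}\|p\|^2$. So (2.1) holds globally for $F_i$, with $\mu=\frac12$.

Let $V^\perp=V_m+(W/Q_{ii})Q\mathbf e_i$. This vector lies in $\ker P$ and has zero $i$th coordinate, so $F_i$ is invariant under translations along it. Since $\tau_{n+1}=\tau_n+\theta_n(\tau_n-\tau_{n-1})$, the sequence $x_n-\tau_nV^\perp$ is also a half-space orbit. Applying (2.4) to it gives, for large $n_1$,

$$H_n^2+\delta_1\sum_{j=m+1}^n\frac{\|p_j\|^2}{\pi_j^2}\le W^2+C\nu_m^2\le(1+C\kappa^2)W^2. \tag{3.9}$$

Here $\delta_1\in(0,1)$ and $C$ depend only on the parameter sequences.

*Step 2: the shadow crosses the wall.* Let $\Phi_n$ be the nonexpansive map $\omega_n\mapsto x_{n+1}$. Suppose $h(u)<0$ and $p(u)^i\ge0$. The correction in $T_nu$ then has size at most $|h(u)|$. Since $Q_{ii}\le\frac34$, we get $h(T_nu)\le h(u)/4$ and $p(T_nu)^i\ge0$. Applying this three times gives

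$$h(u)<0,\ p(u)^i\ge0\quad\Longrightarrow\quad h(\Phi_nu)\le h(u)/64,\ \ p(\Phi_nu)^i\ge0. \tag{3.10}$$

Taking $u=s(\omega_n)$ and using nonexpansiveness, we obtain

$$h(\omega_n)_-\le64\big((h_{n+1})_-+\|p(\omega_n)\|\big).$$

The map $\Phi_n$ fixes every point of $S\cap\{h\ge0\}$. The distance from $\omega_n$ to this set is at most $\|p(\omega_n)\|+\sqrt2\,h(\omega_n)_-$. Therefore

$$\|x_{n+1}-\omega_n\|\le200\big((h_{n+1})_-+\|p(\omega_n)\|\big). \tag{3.11}$$

Let $\kappa\le\kappa_1$, and suppose that $h_n>-\kappa_1\ell$ for $m<n\le m+4$. Induction with (3.11) shows that $\|x_{n+1}-\omega_n\|$ and $\|p_{n+1}\|$ are $O(\kappa_1\ell)$ for $m\le n\le m+3$, with absolute constants. We may assume $\theta_{n_1}\ge0.99$. Then

$$h_{m+4}\le3\ell-W(\pi_{m+1}+\dots+\pi_{m+4})+O(\kappa_1\ell)\le-\tfrac12\ell+O(\kappa_1\ell).$$

This is a contradiction for a small absolute constant $\kappa_1<\frac12$. Fix such a constant. There is then $n^*\in(m,m+4]$ with $h_{n^*}\le-\kappa_1\ell$.

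*Step 3: the outgoing speed.* Fix $\kappa\le\kappa_1$ with $C\kappa^2\le\delta_1\kappa_1^2/2$. By (3.8) and (3.9),

$$H_n\le e_1W\quad(n\ge m+4),\qquad e_1:=(1-\delta_1\kappa_1^2/2)^{1/2}.$$

Inequality (3.9) also gives $\sum_{j>m}\|p_j\|^2\le2\ell^2/\delta_1$, and $\nu_n\le C_1W$ for $n\ge m+2$, where $C_1=3\sqrt{2/\delta_1}$.

Fix an integer $N_1>8/(\delta_1\kappa_1^2)$. Some $n\in(n^*,n^*+N_1]$ satisfies $\|p_n\|\le\kappa_1\ell/2$, and hence $h_n\ge-\kappa_1\ell/2$. Thus $h$ has risen by at least $\kappa_1\ell/2$ in at most $N_1$ steps. Since $H$ is nondecreasing,

$$H_j\ge e_0W\quad(j\ge n),\qquad e_0:=\kappa_1/(2N_1).$$

Choose $N$ with $(N-N_1-4)e_0/2\ge C_0C_1+1$. Enlarge $n_1$ so that $\pi_{m+N}\ge\pi_m/2$ for $m\ge n_1$. Then $h_{m+N}\ge C_0C_1\ell$. This proves (i) and (ii) for the half-space orbit.

*Step 4: comparison with the true orbit.* The point $s_m$ is fixed by all the maps involved, and $x_{m-1},x_m$ lie within $2\pi_m\|V_m\|$ of it. Each iteration at most triples the largest distance to $s_m$. Hence the forward points of the $N$ iterations lie within $2\cdot3^N\pi_m\|V_m\|$ of $s_m$.

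With $C_2=2\cdot3^N/c$, condition (3.7) ensures that no other wall acts and that the cap is not exceeded. The two orbits therefore agree. Finally, (iii) holds at $n^*$ by (3.3) and (3.8). ∎

We use two choices of $Q$.

- *Segment:* $d=2$ and $\operatorname{ran}Q=\mathbb R(1,-1)$. Put $\zeta=0$.
- *Wedge:* $d=4$, and $\operatorname{ran}Q$ is spanned by the orthogonal vectors $(1,-1,0,0)$ and $\mathbf a=(-\phi,-\phi,1+\phi,-1+\phi)$, where $0<\phi\le\frac12$. Put $\zeta=2\phi^2/(1+3\phi^2)$.

In both cases $Q\mathbf 1=0$, $Q_{11}=Q_{22}\in[\frac12,\frac34]$ and $Q_{11}+Q_{12}=\zeta Q_{11}$. Define the *width* and the *closing speed* by

$$w_n=s_n^1+s_n^2,\qquad U_n=-(V_n^1+V_n^2).$$

Then $w_n=w_{n-1}-\pi_nU_n$. If wall $i\in\{1,2\}$ raises $V^i$ by some amount, it lowers $U$ by $\zeta$ times that amount.

**Lemma 3.6** (From wall to wall). *For either choice of $Q$, there is $\Lambda\ge1$, depending only on $Q$ and the parameter sequences, with the following property. Let $\{i,j\}=\{1,2\}$. Suppose that the orbit arrives at wall $i$ at time $m\ge n_1$ with speed $W$, and that*

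$$2\zeta W\le U_m\le2W,\qquad\Lambda\pi_mW\le\min\{1,w_m\}. \tag{3.12}$$

*For the wedge, suppose also that $s^3,s^4\ge1$ for all $s\in S$ with $0\le s^1+s^2\le w_m$.*

*Then Lemma 3.5 applies. Put*

$$U^+=U_m-\zeta(1+e)W,\qquad W^+=eW+U^+ .$$

*From time $m+N$, the orbit is in free flight, with closing speed $U^+$ and $s_n^1,s_n^2>0$. The flight either lasts forever or ends with an arrival at wall $j$ with speed $W^+$. In the second case, the arrival time $m^+$ satisfies*

$$W^+(\tau_{m^+}-\tau_{m+N})\ge w_m/2. \tag{3.13}$$

*Proof.* Let $\ell=\pi_mW$. We have $|V_m^j|\le W$, and a vector of $\operatorname{ran}Q$ is determined by its first two coordinates. Thus $\|V_m\|\le C_QW$. Also $s_m^j\ge w_m-3\ell$. So (3.7) holds for large $\Lambda$.

During the bounce, $|V^j|\le3W$. At its end, $U=U^+\ge0$ and $V^j=-W^+$, where $e_0W\le W^+\le3W$.

Continue with all walls switched off. Let $m^+\le\infty$ be the first $n\ge m+N$ with $s_n^j\le3\pi_nW^+$. Choose $l_0$ with $C_0C_1\rho^{l_0}\le\kappa e_0$. For $n=m+N+l$,

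$$s_n^j\ge w_m-3(N+l+1)\ell .$$

For large $\Lambda$, it follows that $m^+>m+N+l_0$, that $s_n^j\ge C_0C_1\ell$ when $l\le l_0$, and that (3.13) holds if $m^+$ is finite. The definition of $m^+$ gives $s_n^j\ge2\pi_nW^+$ for $m+N\le n\le m^+$.

Hence $s_n^j\ge C_0C_1\rho^l\pi_nW$ throughout the flight. The same bound holds for $s_n^i$, by Lemma 3.5(ii), since $s_n^i$ increases. It holds for the remaining coordinates because they are at least $1\ge\Lambda\ell$.

By Lemma 3.4(ii), no wall acts, so this is the true orbit. If $m^+<\infty$, the same lemma gives $\nu_{m^+}\le\kappa W^+$. Thus $m^+$ is an arrival time. ∎

**Proof of Theorem 3.2.** Take the segment, with $x_0=x_1=(-t,w+t)$ and $t,w>0$. Then $U_n=0$ and $w_n=w$ for all $n$.

First consider the half-space orbit for wall 1, started at time $1$. The quantities $h_n=s_n^1$ and $p_n$ are proportional to $t$ and independent of $w$. Since $\theta_n=0$ for $n<n_0$, (3.10) gives $h_{n_0}<0$. By (2.4), $p_n\to0$, so $\liminf h_n\ge0$ by (3.8). Hence $V_n^1>0$ for some $n>n_0$.

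As $V_n^1$ is nondecreasing and $\tau_n\to\infty$, we get $h_n\to\infty$. So wall 1 acts only finitely often, and afterwards $V_n^1$ equals a constant $W_1>0$. Choose $t$ so small that the cap in (3.4) is never exceeded and $\Lambda W_1\le1$.

By the geometric decay in free flight, there is $n_2\ge n_1$, after the last action of wall 1, with $C_0\nu_{n_2}\le\kappa W_1$. For $m_1>n_2$, put $w=h_{m_1}+2\pi_{m_1}W_1$. For large $m_1$, we have $w\ge1$, and wall 2 does not act before iteration $n_2$. For $n_2<n\le m_1$,

$$s_n^2\ge\tfrac12\pi_nW_1\ge C_0\pi_n\nu_{n_2}.$$

By Lemma 3.4(ii), the true orbit agrees with this orbit up to time $m_1$. At that time it arrives at wall 2 with speed $W_1$.

Now apply Lemma 3.6 repeatedly. No flight lasts forever, because $\tau_n\to\infty$. We obtain arrivals at times $m_1<m_2<\cdots$, at alternating walls, with speeds $0<W_{k+1}\le e_1W_k$. Thus both $0$ and $w$ are cluster points of $\{s_n^1\}$, and $\{x_n\}$ does not converge.

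By (3.13), $W_k\tau_{m_k}\ge w/2$ for $k\ge2$. Lemma 3.5(iii) therefore gives, for some $n\in(m_k,m_k+N]$,

$$\Delta_n\ge\frac{\kappa^2w^2}{8}\cdot\frac{\pi_n^2}{\tau_n^2}.$$

This completes the proof. ∎

**Proof of Theorem 3.3.** Choose $\eta\in(0,\frac13]$ with $2\eta/(1-\eta)<\varepsilon$, and put $K=2/(1-e_1)$. The constant $K$ does not depend on $\phi$, and $1+e_1K=K-1$. We can therefore take the wedge with $\phi$ so small that $\chi:=1-2\zeta K$ is positive and

$$\chi^2\ge\frac34,\qquad\chi\ge\Big(1-\frac1{2K}\Big)^{\eta},\qquad1+\frac{e_1K}{\chi}\le K. \tag{3.14}$$

*Step 1: starting from rest.* Let $x_1^3=-Z$, and switch off walls 1, 2 and 4. Then $x_n-x_1$ does not depend on the other coordinates of $x_1$. By (3.5), $s_n=x_1+\psi_n\mathbf a$, where $\psi_0=\psi_1=0$ and

$$\psi_{n+1}-\psi_n=\theta_n(\psi_n-\psi_{n-1})+(1+\phi)J_n^3/\|\mathbf a\|^2\ge0 .$$

Let $l$ be the first index with $s_{l+1}^3\ge-B-2$. For $n<l$, Lemma 3.4(i) gives $J_n^3\ge2c$, so $l$ is finite. As $Z\to\infty$, we have $l\to\infty$ because $J_n$ is bounded. Then $\psi_l-\psi_{l-1}\to\infty$ because $\theta_n\to1$.

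For large $Z$, it follows that $s_{l+2}^3\ge B$, so wall 3 does not act from iteration $n_2=l+1$ on. For $n\ge n_2$, we have $V_n^1=V_n^2=-W_1$, where $\pi_{n_2}W_1\to\infty$ as $Z\to\infty$. Fix $Z$ so that $n_2\ge n_1$ and $\pi_{n_2}W_1\ge2BC_0/\kappa$. In particular, $C_0\nu_{n_2}\le\kappa W_1$.

Choose $m_1>n_2$ such that

$$2K\Lambda\pi_{m_1}W_1\le1,\qquad r_n\ge4K\Lambda\pi_n\quad(n\ge m_1). \tag{3.15}$$

Note that $U_{m_1}=2W_1$. For a parameter $t\in[\frac13,2]$, define $x_1^1$ and $x_1^2$ by

$$s_{m_1}^1=2\pi_{m_1}W_1,\qquad w_{m_1}=t\,r_{m_1}U_{m_1}.$$

Take $x_1^4$, independent of $t$, so large that $s^4\ge B$ whenever $s\in S$ and $s^1+s^2\ge0$.

We have $s_n^2\ge s_n^1$ for $n\le m_1$. Also $s_n^1\ge B$ for $n\le n_2$, and $s_n^1\ge\frac12\pi_nW_1\ge C_0\pi_n\nu_{n_2}$ for $n_2<n\le m_1$. By Lemma 3.4, this is the true orbit up to time $m_1$, when it arrives at wall 1 with speed $W_1$. The condition on $s^3,s^4$ in Lemma 3.6 holds at this width and at all smaller widths.

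*Step 2: motion in the wedge.* Call $n\ge m_1$ *regular* if

$$U_j>0\quad\text{and}\quad w_j>\tfrac14r_jU_j\qquad\text{for all } m_1\le j\le n .$$

Suppose that an arrival occurs at a regular time $m$, with $\frac12\le W/U_m\le K$, $U_m\le2W_1$ and $w_m\le w_{m_1}$. This is the case for $m=m_1$. By (3.15), condition (3.12) holds. Lemma 3.6 and (3.14) give

$$\chi U_m\le U^+\le U_m,\qquad1\le W^+/U^+\le1+e_1K/\chi\le K .$$

If there is a next arrival, then (3.13) gives

$$w_{m^+}\le w_m-U^+(\tau_{m^+}-\tau_{m+N})\le\Big(1-\frac1{2K}\Big)w_m .$$

By induction, this description is valid through time $n+1$ whenever $n$ is regular. In that range, $U$ is positive and nonincreasing, and $w$ is decreasing.

Let $m_1\le n<j$ with $j$ regular, and let $k$ be the number of arrivals in $[n,j-1]$. At most $k+1$ bounces overlap the iterations $n,\dots,j-1$, so $U_j\ge\chi^{k+1}U_n$. If $k\ge1$, then $w_{j-1}\le(1-\frac1{2K})^{k-1}w_n$. In every case, (3.14) yields

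$$U_j\ge\tfrac34U_n\,(w_{j-1}/w_n)^{\eta}. \tag{3.16}$$

*Step 3: choosing $t$.* Define

$$\begin{aligned}\mathcal T_+&=\{t:\ w_n>r_nU_n\text{ for some regular }n\},\\ \mathcal T_-&=\{t:\ w_n<\tfrac12r_nU_n\text{ for some regular }n\}.\end{aligned}$$

Each iterate depends continuously on $t$, so both sets are open in $[\frac13,2]$. They contain $2$ and $\frac13$, respectively.

We claim that they are disjoint. Suppose that $w_n<\frac12r_nU_n$ and $w_{n'}>r_{n'}U_{n'}$ at regular times $n,n'$. The quantity $w_j-r_jU_j$ has increments $r_j(U_j-U_{j+1})\ge0$, so $n<n'$. By (3.16),

$$\begin{aligned}r_n=\sum_{j=n+1}^{n'}\pi_j+r_{n'}&<\sum_{j=n+1}^{n'}\frac{w_{j-1}-w_j}{U_j}+\frac{w_{n'}}{U_{n'}}\\&\le\frac{4w_n^{\eta}}{3U_n}\int_0^{w_n}w^{-\eta}\,dw\le\frac{2w_n}{U_n}.\end{aligned}$$

This contradicts the choice of $n$.

Since an interval is connected, some $t$ belongs to neither set. Fix this $t$. At every regular time,

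$$\tfrac12r_nU_n\le w_n\le r_nU_n. \tag{3.17}$$

Then $w_{n+1}\ge(\frac12r_n-\pi_{n+1})U_{n+1}>\frac14r_{n+1}U_{n+1}$ by (3.15). By induction, every $n\ge m_1$ is regular.

*Step 4: the lower bound.* By (3.17), $w_n\to0$. During a flight after a bounce, $s_n^1$ and $s_n^2$ are positive and one of them increases. So no flight lasts forever, and there are infinitely many arrivals.

By (3.16) and (3.17), there is $c'>0$ with

$$U_n\ge c'w_n^{\eta}\ge c'(r_nU_n/2)^{\eta}\qquad(n>m_1).$$

Thus $U_n\ge c''r_n^{\eta/(1-\eta)}$ for some $c''>0$. At each arrival, $W\ge U_m/2$. Lemma 3.5(iii) therefore gives infinitely many $n$ with

$$\Delta_n\ge\tfrac18\kappa^2\pi_n^2U_n^2\ge\tfrac18(\kappa c'')^2\,\pi_n^2\,r_n^{2\eta/(1-\eta)}.$$

Since $r_n\to0$ and $2\eta/(1-\eta)<\varepsilon$, the theorem follows. ∎

## 4. Application on the Parameters Used in Image Restoration

**Corollary 4.1.** *Assume (C1) and (C2).*

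*(i) The iterates of Algorithm 1 converge for every problem (1.1) and all starting points if and only if $\sum\pi_n<\infty$.*

*(ii) There are a problem (1.1) with at most four unknowns and a point $x_0=x_1$ for which $\limsup\Delta_n^{1/n}=1$. Thus the error does not converge linearly.*

*(iii) The statements in Table 1 hold.*

**Table 1.** Behavior of Algorithm 1 on LASSO problems under (C1). The constants depend on the problem and the starting points.

| $\theta_n$ | Iterates always converge | Error on every problem | False on some problem |
|---|---|---|---|
| $\frac n{n+a}$, $0\le a<1$ (includes $\theta_n=1$) | no | $O(n^{-2})$ | $o(n^{-2})$ |
| $\frac n{n+1}$ | no | $O((n\log n)^{-2})$ | $o((n\log n)^{-2})$ |
| $\frac n{n+a}$, $a>1$ | yes | $o(n^{-2a})$ | $O(n^{-2a-\varepsilon})$, for any given $\varepsilon>0$ |
| FISTA rule (1.2) | yes | $o(n^{-6})$ | $O(n^{-6-\varepsilon})$, for any given $\varepsilon>0$ |

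*Proof.* Part (i) follows from Theorems 3.1 and 3.2. Part (ii) follows from Theorems 3.2 and 3.3, since $\pi_n^{1/n}\to1$, $\tau_n\le n$ and $r_n\ge\pi_{n+1}$.

For $\theta_n=n/(n+a)$, we have $\pi_n\asymp n^{-a}$. For (1.2), we have $\theta_n=t_{n-2}^2/(t_{n-1}t_n)$ when $n\ge3$. The product telescopes to $\pi_{n+1}=t_2/(t_{n-1}^2t_n)\asymp n^{-3}$. Substituting these orders into Theorems 3.1–3.3 gives (iii). ∎

The divergence can be checked by hand in the simplest case.

**Example 4.2.** Two pixels are blurred into one observation:

$$F(x)=\tfrac14(x^1+x^2-3)^2+|x^1|+|x^2| .$$

The solutions form the segment from $(0,1)$ to $(1,0)$. Run the one-step method with $c_n=\theta_n=1$ from $x_0=x_1=(-2,3)$. The shadow coordinate $(x_n^1-x_n^2+1)/2$ takes the values

$$-2,\,-2,\,-1,\,0,\,1,\,\tfrac32,\,\tfrac32,\,\tfrac54,\,1,\,\tfrac34,\,\tfrac12,\,\tfrac14,\,0,\,-\tfrac18,\,-\tfrac18,\,-\tfrac1{16},\,0,\,\tfrac1{16},\dots$$

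It crosses $[0,1]$ forever, and its speed is divided by $4$ at each bounce.

**Remark 4.3.** Both features of the examples, inertia tending to $1$ and nonuniqueness, are needed. Assume (C1).

If $0\le\theta_n\le\bar\theta<1$, then (2.3) and $D_n\ge2\delta\Delta_{n+1}$ show that $\sigma_n\Delta_n+\|v_n\|^2$ eventually decreases geometrically.

If (C2) holds and the solution is unique, then Lemma 2.2 gives $\|v_n\|^2\le C(\Delta_n+\Delta_{n-1})$. Hence $E_n\le C(E_{n-2}-E_n)$ by (2.4), and convergence is again linear.

Nonuniqueness occurs naturally for averaging operators. Suppose that each column of $A$ sums to $1$ and $\ker A\ne\{0\}$. Then $\ker A\perp\mathbf 1$, so no solution with all pixels positive is unique.

**Remark 4.4.** In [1], the inertia is replaced by $2^{-n}$ from the stopping index $N$ on, which makes it summable. This does not change $x_N$. By Theorem 3.2, the images $x_N$ obtained with $n/(n+1)$ or $1$ need not approach any limit as $N$ grows. Replacing $n/(n+1)$ by $n/(n+a)$, with any $a>1$, restores convergence on every LASSO problem under (C1), without truncation.

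Our bounds are asymptotic and do not rank the parameters after a fixed number of iterations. They also do not cover the step sizes in $(1/L,2/L)$ that [1] allows for summable inertia.
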